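\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\T{{\mathbb{T}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\Nn{{\mathcal{N}}}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\bf Curvature of the Polyhedron Graph and Robustness of Deep Neural Networks:
a Sharp Threshold at Half the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, it is determined when the curvature of the polyhedron graph of a
Relu deep neural network (DNN) on $[0,1]^d$ implies robustness and prevents
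over-fitting, with no assumption on the weights, the size, or the Lipschitz
constant. The graph has curvatures of orders $1,\ldots,d$, of which the first
measures the dihedral angles. It is shown that the $L_{2,\infty}$ normalization
bounds all of them. The main theorem is that the curvatures of orders at most $k$
guarantee a positive robust radius if and only if $k>d/2$. With all orders bounded,
a point of margin $\gamma$ has robust radius at least a constant times
$\gamma^{(d+1)/2}$, and this exponent is optimal. Any $k>d/2$ gives the same
exponent up to an arbitrarily small loss. The proof rests on a two-point maximum
principle, and also gives a sharp H\"older estimate for smooth periodic functions
in terms of the integrals of their Hessian minors. Finally, for $d\ge3$ the
Rademacher complexity has the same threshold. On $m$ uniform samples it equals $1$
if $k\le d/2$, and is $m^{-\min\{1/2,2/d\}}$ up to a logarithmic factor if $k>d/2$.

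\vskip 10pt
\noindent
{\bf Keywords}. Deep neural network, $L_{2,\infty}$ normalization, dihedral angle,
total curvature, robust radius, Rademacher complexity, Monge--Amp\`ere function.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) with Relu activation computes a piecewise linear
function, so its graph is a polyhedron. Robustness and over-fitting are properties
of this polyhedron, but they are usually estimated through the weights that
represent it. Yu and Gao \cite{YG} proposed to look at the shape of the polyhedron.
They studied its dihedral angles under the $L_{2,\infty}$ normalization, and argued
informally that a graph which bends little should over-fit less and be more robust.
They ended by asking how the curvature of the graph can be constrained effectively.

In this paper, we determine which curvature constraints have these effects.
Let $d$ be the input dimension. For $1\le j\le d$, the graph of a DNN $\F$ has a
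total curvature $\kappa_j(\F)$, carried by the cells of codimension $j$. The
dihedral angles correspond to $j=1$ and the vertices to $j=d$. Put
$\Lambda_k(\F)=\max_{1\le j\le k}\kappa_j(\F)^{1/j}$.
Our results have three aspects.

(1) The $L_{2,\infty}$ normalization bounds the curvatures of all orders
(Theorem \ref{th-norm}).

(2) Curvature alone implies robustness. Every DNN satisfies
\begin{equation}\label{eq-main}
 |\F(x)-\F(x')|\le C_d\,\Lambda_d(\F)\,\|x-x'\|^{2/(d+1)},
\end{equation}
and the exponent is optimal. If $k>d/2$, then $\Lambda_k$ suffices for every
smaller exponent. If $k\le d/2$, then $\Lambda_k$ gives no modulus of continuity
(Theorems \ref{th-holder}--\ref{th-sharp}). This is the main result.

(3) For $d\ge3$, a bound on $\Lambda_k$ prevents over-fitting if and only if
$k>d/2$ (Theorem \ref{th-rad}). In particular, any labeled data can be fitted with
an arbitrarily small first curvature, so the dihedral angles alone do not explain
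the effect of the normalization.

We now describe the related work on each aspect.

The polyhedral structure of a DNN has been studied through the number of linear
regions \cite{MPCB}, Betti numbers \cite{EG}, and Morse theory \cite{GLM}.
The first curvature is the Hessian--Schatten total variation, which was proposed as
a complexity measure in \cite{ACU} and analyzed in \cite{ABC}. Nakhleh and Nowak
\cite{NN} bounded the bending of norm-constrained DNNs along lines. Our bound for
all orders is a short consequence of two known ideas. A DNN is a difference of convex
functions \cite{ZNL}, and such differences have finite curvatures \cite{PR}.

Curvature has been used to improve robustness in experiments \cite{MFUF}, and to
certify it when the Hessian is bounded at every point \cite{SF}. Relu networks have
no such pointwise bound. For a smooth function $f$, the curvature $\kappa_j$ is the
integral of the absolute values of the principal $j\times j$ minors of the Hessian.
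These minors vanish on all matrices of rank less than $j$, so \eqref{eq-main} does
not follow from the Sobolev embedding theorem.

Limits of smooth functions whose Hessian minors are bounded in $L^1$ are the strongly
approximable Monge--Amp\`ere functions of Fu \cite{Fu1,Fu2}. Their continuity is
known for $d\le2$. We know of no earlier modulus of continuity for $d\ge3$, and
Corollary \ref{cor-ma} gives the optimal H\"older exponent on the torus. To our
recollection, the obstruction at the exponent $2/(d+1)$ already appears in the
examples of Jerrard \cite{Je}, so we claim novelty only for the estimate. The
threshold $k>d/2$ is known for $k$-convex functions \cite{TW} and for bounds on the
maximum of a function \cite{KT}. The function in \eqref{eq-main} has no convexity.
Nor can a bound on the maximum be applied to $f(x+h)-f(x)$, since the minors of a
difference are not controlled by the minors of its terms. We prove instead a
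two-point version of Alexandrov's maximum principle. It was suggested by the
symplectic view of that principle due to Viterbo \cite{Vi} and by the gluing
arguments for sheaves in \cite{GV}, but the proof uses only flows and Brouwer's
fixed point theorem.

The Rademacher complexity of DNNs is bounded in terms of the weights in
\cite{NTS,GRS,YG}. Our bound depends only on the graph. Its exponent is the one
that corresponds to the entropy of convex Lipschitz functions \cite{Br}, although
the class has neither convexity nor a common Lipschitz constant.

The paper is arranged as follows. In Section \ref{sec-2}, the curvatures are
defined. In Section \ref{sec-3}, they are bounded by the $L_{2,\infty}$ norm.
In Section \ref{sec-4}, the robustness theorems are proved. In Section \ref{sec-5},
the Rademacher complexity is estimated. In Section \ref{sec-6}, the remaining
problems are stated.

\section{Curvatures of DNN}
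\label{sec-2}
In this section, we define the curvatures and prove two basic properties.

Throughout, $d\ge2$, and $C$ is a constant that depends only on $d$ and may change
from line to line. The Euclidean norm is $\|\cdot\|$. For a set $I$ of coordinates,
$x_I$ and $A_I$ are the projections of a point $x$ and a set $A$ to these
coordinates. Lebesgue measure is $|A|$, and in dimension zero a point has measure
$1$.

\subsection{The standard DNN}
A DNN $\F:[0,1]^d\to\R$ with hidden widths $n_1,\ldots,n_{L-1}$ is given by
$$h_0=x,\qquad h_l=\Relu(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad
\F(x)=W_Lh_{L-1}+b_L.$$
The {\em $L_{2,\infty}$ normalization} with bound $c>0$ requires every row of every
$W_l$ to have Euclidean norm at most $c$. The biases are free. The normalization is
assumed only in Section \ref{sec-3}.

We extend $\F$ to $\R^d$ by reflection in the faces of the cube. That is, each
coordinate $x_i$ is replaced by $\theta(x_i)=\dist(x_i,2\Z)$. The extension is
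continuous, piecewise linear, and {\em periodic}, by which we mean that it is a
function on the torus $\T^d=\R^d/2\Z^d$.

\subsection{The curvatures of the polyhedron graph}
For a locally Lipschitz function $f$, the Clarke gradient $\partial f(x)$ is the
convex hull of all limits of gradients at points tending to $x$. We use the following
facts \cite[Ch.~2]{Cl}.

(G1) $\partial f(x)$ is nonempty, compact, convex, and upper semicontinuous in $x$.

(G2) Along a $C^1$ curve $z(\tau)$, for almost every $\tau$ we have
$\frac{d}{d\tau}f(z(\tau))=p\cdot z'(\tau)$ for some $p\in\partial f(z(\tau))$.

(G3) The restriction of $f$ to a plane parallel to the coordinates $I$ has Clarke
gradient contained in $(\partial f(x))_I$. If $h$ is smooth and $f-h$ has a local
maximum at $x$, then $\nabla h(x)\in\partial f(x)$.

Let $f$ be continuous and piecewise linear. Choose a locally finite polyhedral
complex on whose cells $f$ is affine. On a relatively open cell $\sigma$ of
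codimension $j$, the Clarke gradient is a fixed polytope $P_\sigma$, the convex hull
of the gradients of the adjacent full-dimensional cells. It lies in a
$j$-dimensional plane orthogonal to $\sigma$.

\begin{define}
For $0\le j\le d$, the {\em $j$-th curvature} of $f$ on a bounded Borel set $B$ is
$$\kappa_j(f,B)=\sum_{\operatorname{codim}\sigma=j}
\vol_{d-j}(\sigma\cap B)\,\vol_j(P_\sigma).$$
For a $C^2$ function it is $\kappa_j(f,B)=\sum_{|I|=j}\int_B|\det D^2_If|\,dx$,
where $D_I^2f$ is the Hessian in the coordinates $I$. Functions of these two kinds
are called {\em admissible}. For periodic admissible $f$, put
$$\kappa_j(f)=2^{-d}\kappa_j(f,[0,2)^d),\qquad
\Lambda_k(f)=\max_{1\le j\le k}\kappa_j(f)^{1/j}.$$
\end{define}

The sum is unchanged by refining the complex, so it depends only on $f$. We have
$\kappa_0(f,B)=|B|$ and $\Lambda_k(af+b)=|a|\Lambda_k(f)$ for $a,b\in\R$.
If $j=1$, then $P_\sigma$ is the segment between the gradients of two adjacent faces.
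Its length is at least $\pi$ minus their dihedral angle, and is comparable to this
quantity when the slopes are bounded. The folds created by the reflection are
counted in $\kappa_j(\F)$, so that a steep affine function has large $\Lambda_1$.

\begin{lemma}\label{lm-proj}
Let $f$ be admissible, $B$ a bounded $\sigma$-compact set, $I$ a set of coordinates,
and $\lambda\ge0$. With the convention $0^0=1$,
$$\bigl|\{(p_I-\lambda x_I,\ x_{I^c}) : x\in B,\ p\in\partial f(x)\}\bigr|
\le\sum_{j=0}^{|I|}\lambda^{|I|-j}\kappa_j(f,B).$$
\end{lemma}
\begin{proof}
If $f$ is $C^2$, the map in question has Jacobian
$\det(D_I^2f-\lambda\,\mathrm{Id})$. Expand it into principal minors and use the
area formula.

If $f$ is piecewise linear, the set is the union of the linear images of the sets
$(\sigma\cap B)\times P_\sigma$. Let $\sigma$ have codimension $j$. Choose an
orthonormal basis $e_1,\ldots,e_d$ whose first $d-j$ vectors are parallel to
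$\sigma$. The linear map has columns $(-\lambda(e_i)_I,(e_i)_{I^c})$ for $i\le d-j$
and $((e_i)_I,0)$ for $i>d-j$. Its determinant vanishes if $j>|I|$. Otherwise, for
$\lambda>0$, divide the rows in $I$ by $\lambda$ and multiply the last $j$ columns
by $\lambda$. All columns then have norm at most $1$, so the original determinant
is at most $\lambda^{|I|-j}$ in absolute value. By continuity this also holds for
$\lambda=0$. Now sum over $\sigma$.
\end{proof}

\begin{lemma}\label{lm-scale}
Let $\phi$ be piecewise linear, $D=\operatorname{diag}(r_1,\ldots,r_d)$ with
$r_i>0$, and $f(x)=\eta\,\phi(D^{-1}x)$. Then
$$\kappa_j(f,DB)\le\kappa_j(\phi,B)\,|\eta|^j\,r_1\cdots r_d
\max_{|I|=j}\prod_{i\in I}r_i^{-2},$$
with equality if all $r_i$ are equal.
\end{lemma}
\begin{proof}
Complementary minors of an orthogonal matrix have the same absolute value. Hence,
by the Cauchy--Binet formula,
$$\vol_{d-j}(\sigma\cap B)\vol_j(P_\sigma)
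=\sum_{|I|=j}|(\sigma\cap B)_{I^c}|\,|(P_\sigma)_I|.$$
On passing from $\phi$ to $f$, the two factors on the right are multiplied by
$\prod_{i\notin I}r_i$ and $|\eta|^j\prod_{i\in I}r_i^{-1}$, respectively.
\end{proof}

\section{$L_{2,\infty}$ normalization and curvatures of DNN}
\label{sec-3}
In this section, we show that the normalization controls the cells of every
codimension. Put $K=c^L\sqrt{n_1\cdots n_{L-1}}$.

\begin{lemma}\label{lm-dc}
If $\F$ is $L_{2,\infty}$ normalized with bound $c$, then $\F=u-v$ on $(-1,2)^d$,
where $u$ and $v$ are convex, piecewise linear, and $2K$-Lipschitz.
\end{lemma}
\begin{proof}
Let $\mathcal D(M)$ be the set of differences of convex piecewise linear
$M$-Lipschitz functions. On $(-1,2)$ we have $\theta(t)=|t|-2\Relu(t-1)$. So the
input of each neuron in the first layer belongs to $\mathcal D(2c)$. Since
$\Relu(u-v)=\max\{u,v\}-v$, the activation preserves $\mathcal D(M)$. A row of
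$W_{l+1}$ has $\ell_1$ norm at most $c\sqrt{n_l}$, so it maps elements of
$\mathcal D(M)$ into $\mathcal D(c\sqrt{n_l}M)$. The lemma follows by induction on
the layers.
\end{proof}

\begin{theorem}\label{th-norm}
If $\F$ is $L_{2,\infty}$ normalized with bound $c$, then
$\kappa_j(\F)\le(16edK/j)^j$ for $1\le j\le d$. In particular,
$\Lambda_d(\F)\le44dK$.
\end{theorem}
\begin{proof}
Let $h=u+v$ and $B=[-\frac12,\frac32)^d$, and use a common complex for $u$ and $v$.
We have $\partial\F\subset\partial u-\partial v$ and
$\partial h=\partial u+\partial v$. So $\partial\F(x)$ lies in a translate of
$\partial h(x)-\partial h(x)$. A convex set $P\subset\R^j$ satisfies
$|P-P|\le4^j|P|$ \cite{RS}. Hence $\kappa_j(\F,B)\le4^j\kappa_j(h,B)$.

Since $h$ is convex, the sets $x+\lambda\partial h(x)$ are disjoint for distinct
$x$ and fixed $\lambda>0$. For $x\in B$ they lie in a cube of side $2+8K\lambda$.
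Their union has volume $\sum_j\lambda^j\kappa_j(h,B)$. Taking $\lambda=j/(4Kd)$
gives $2^{-d}\kappa_j(h,B)\le(1+j/d)^d(4Kd/j)^j\le(4edK/j)^j$.
\end{proof}

\begin{remark}
A normalized DNN is also $K$-Lipschitz, and this constant is attained by equal
positive rows. For equal widths $K=c^Ln^{(L-1)/2}$, which corrects the factor
$c^Ln^{L/2-1}$ in \cite[Lemma 4.4]{YG}. The results below do not improve the
Lipschitz certificate for normalized DNNs. They show what remains of it when only
the curvature is constrained.
\end{remark}

\section{Curvatures and robustness of DNN}
\label{sec-4}
In this section, we prove \eqref{eq-main} and its version for $\Lambda_k$, deduce a
lower bound for the robust radius, and show that the exponent and the threshold are
optimal.

Single out one coordinate and write a point as $z=(s,y)$. For a periodic Lipschitz
function $f$ and a slope $R>0$, define the {\em excess}
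\begin{equation}\label{eq-g}
 g(y)=\sup_{s\le s'}\bigl[f(s',y)-f(s,y)-R(s'-s)\bigr].
\end{equation}
This function is nonnegative, periodic, and Lipschitz. We will bound it uniformly
for a suitable $R$.

\subsection{A two-point maximum principle}
The next lemma says that the excess can rise inside a small set only if the gradients
of $f$ cover a large part of the hyperplane on which their first coordinate is $R$.

\begin{lemma}\label{lm-two}
Let $f$ be a periodic Lipschitz function on $\R\times\R^j$, where $1\le j<d$, and let
$$\Sigma=\{v\in\R^j:(R,v)\in\partial f(z)\text{ for some }z\}.$$
Let $t\ge0$ and let $U$ be a bounded connected component of $\{g>t\}$ with diameter
$\ell$. Then
$$g\le C_0\bigl(t+\ell\,|\Sigma|^{1/j}\bigr)\quad\text{on }U,$$
where $C_0\ge1$ depends only on $d$.
\end{lemma}
\begin{proof}
After a translation, it suffices to bound $g(0)$ when $0\in U$. Fix $s<s'$ and put
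$$z^-=(s,0),\qquad z^+=(s',0),\qquad G=f(z^+)-f(z^-)-R(s'-s).$$
We may assume $G\ge0$. Fix $\rho>|\Sigma|^{1/j}$ and a Lipschitz constant $V>0$ of
$f$. For $v\in\R^j$, write $S_v(z)=f(z)-(R,v)\cdot z$. Let $B\subset\R^j$ be the
closed ball with center $0$ and radius $\ell$, so that $\overline U\subset B$.

We will move $z^-$ down and $z^+$ up with respect to $S_v$, continuously in $v$.
A fixed point argument then gives a position at which the upper point is no higher
than the lower one.

\medskip\noindent
{\em Step 1: flows.}
Let $w\notin\Sigma$. By (G1) and separation of convex sets, every point has a
neighborhood and a vector $X$ such that $(p-(R,w))\cdot X\ge1$ for all Clarke
gradients $p$ of $f$ in that neighborhood. A partition of unity on the torus gives a
smooth periodic vector field with this property everywhere. Its flow
$\varphi^w_\tau$ exists for all times. By (G2),
\begin{equation}\label{eq-flow}
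 \pm\bigl[S_w(\varphi^w_{\pm\tau}z)-S_w(z)\bigr]\ge\tau\qquad(\tau\ge0).
\end{equation}

\noindent
{\em Step 2: returning to $\R\times B$.}
Let $P$ be the nearest point projection onto $B$. For $N>0$ define
$$\pi^\pm(s,y)=\bigl(s\mp N\dist(y,U),\ Py\bigr).$$
These continuous maps take values in $\R\times B$ and fix $\R\times U$. We claim
that, for $N$ large enough,
\begin{equation}\label{eq-pi}
 \pm\bigl[S_w(\pi^\pm z)-S_w(z)\bigr]\ge-t-\rho\ell
 \quad\text{for all $z$ and all }\|w\|\le V+2\sqrt j\rho.
\end{equation}
Let $M>0$ be a common Lipschitz constant of these $S_w$. Let $z=(s,y)$ with
$y\notin U$. Choose a nearest point $y^*\in\partial U$ and put $\delta=\|y-y^*\|$.
Then $g(y^*)\le t$ and $\|Py-y^*\|\le\delta$. Replacing both $y$ and $Py$ by $y^*$
shows that the left side of \eqref{eq-pi} is at least
$$\max\{-t,\ RN\delta-\osc f\}-2M\delta,$$
where $\osc f=\max f-\min f$. The first term of the maximum gives \eqref{eq-pi}
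when $2M\delta\le\rho\ell$. The second gives it for all other $\delta$, if $N$ is
large.

\medskip\noindent
{\em Step 3: gluing the flows.}
For each $a\in\Z^j$ choose $w_a\in(\rho a+[0,\rho]^j)\setminus\Sigma$. This is
possible because $\rho^j>|\Sigma|$. The functions
$$\chi_a(v)=\prod_{i=1}^j\max\{0,\ 1-|v_i/\rho-a_i|\}$$
sum to $1$, and $\chi_a(v)>0$ implies $\|v-w_a\|\le2\sqrt j\rho$. Only finitely many
of them are nonzero on the ball $\|v\|\le V$.

Divide $\Z^j$ into its $2^j$ classes modulo $2$. For a class $\mathfrak c$, let
$\Phi^\pm_{\mathfrak c}$ be the composition, in a fixed order, of the maps
$\varphi^{w_a}_{\pm\tau\chi_a(v)}$ with $a\in\mathfrak c$. It is jointly continuous
in the point, $\tau$, and $v$. For each $v$, at most one $a\in\mathfrak c$ has
$\chi_a(v)>0$, and all other factors are the identity.

On $\R\times B$ we have $|S_v-S_{w_a}|\le\ell\|v-w_a\|$. So \eqref{eq-flow} and
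\eqref{eq-pi} give, for $z\in\R\times B$,
$$\pm\bigl[S_v(\pi^\pm\Phi^\pm_{\mathfrak c}z)-S_v(z)\bigr]
\ge\tau\sum_{a\in\mathfrak c}\chi_a(v)-t-(1+4\sqrt j)\rho\ell.$$
If no $a\in\mathfrak c$ has $\chi_a(v)>0$, this follows from \eqref{eq-pi} with
$w=v$.

Apply the $2^j$ maps $\pi^\pm\Phi^\pm_{\mathfrak c}$ to $z^\pm$ in a fixed order,
and call the result $Z^\pm(\tau,v)$. These points lie in $\R\times B$, depend
continuously on $(\tau,v)$, and satisfy $Z^\pm(0,v)=z^\pm$. Summing over the classes,
\begin{equation}\label{eq-gap}
 S_v(Z^+)-S_v(Z^-)\ge G-E+2\tau,\qquad
 E=2^{j+1}\bigl(t+(1+4\sqrt j)\rho\ell\bigr).
\end{equation}

\noindent
{\em Step 4: a fixed point.}
Write $Z^+-Z^-=(\Delta_s,\Delta_y)$. At $\tau=0$ we have $\Delta_s>0$. The left side
of \eqref{eq-gap} is at most $\osc f-R\Delta_s+2V\ell$. So there is $T>0$ such that
$\Delta_s<0$ whenever $\tau=T$ and $\|v\|\le V$.

Map $(\tau,v)$ to the point of $[0,T]\times\{\|v\|\le V\}$ nearest to
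$(\tau+\Delta_s,v+\Delta_y)$. By Brouwer's theorem this map has a fixed point.
The signs of $\Delta_s$ exclude $\tau=0$ and $\tau=T$, so $\Delta_s=0$ there.
Also, either $\Delta_y=0$, or $\|v\|=V$ and $\Delta_y$ is a positive multiple of
$v$. In both cases $v\cdot\Delta_y=V\|\Delta_y\|$. Since $f$ is $V$-Lipschitz,
$$S_v(Z^+)-S_v(Z^-)=f(Z^+)-f(Z^-)-V\|\Delta_y\|\le0.$$
By \eqref{eq-gap}, $G\le E$. Take the supremum over $s<s'$ and let $\rho$ decrease
to $|\Sigma|^{1/j}$. The lemma is proved.
\end{proof}

Note that the Lipschitz constant $V$ does not appear in the final bound.

\subsection{H\"older estimate and robust radius}
Put $n=d-1$. The first curvature shows that the excess vanishes outside a subset of
$\T^n$ of small volume. By the next lemma, each further curvature improves this by
one dimension: the excess is small on most lines, then on most planes, and so on.

We will use the following consequence of H\"older's inequality. For nonnegative
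measurable functions $\nu,\ell$ and $t>0$,
\begin{equation}\label{eq-count}
 |\{\nu\ell^j\ge t^j\}|\le\int\bigl(t^{-j}\nu\ell^j\bigr)^{\frac1{j+1}}
 \le\Bigl(t^{-j}\int\nu\Bigr)^{\frac1{j+1}}\Bigl(\int\ell\Bigr)^{\frac j{j+1}}.
\end{equation}
We will also use the Loomis--Whitney inequality \cite{LW} in the form
\begin{equation}\label{eq-lw}
 |A|\le\max_{|J|=q}|A_J|^{(q+1)/q}\qquad
 \text{for open $A$ in $\R^{q+1}$ or $\T^{q+1}$, $q\ge1$.}
\end{equation}

\begin{lemma}\label{lm-step}
Let $f$ be periodic and admissible with $\Lambda_k(f)\le1$, and let
$r,\vartheta\in(0,1]$. There is a slope $0<R\le2/(\vartheta r^n)$ with the following
property. For the excess \eqref{eq-g}, put
$$A(t)=\{y\in\T^n:g(y)>t\},\qquad a_i(t)=r^{-i}\max_{|J|=i}|A(t)_J|.$$
Then $a_n(r^2)\le C\vartheta$, and for $1\le j\le k-1$ and $t\ge r^2$,
\begin{equation}\label{eq-step}
 a_{n-j}(2C_0t)\le C\Bigl(\vartheta^{\frac1{j+1}}a_{n-j+1}(t)^{\frac j{j+1}}
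 +a_{n-j+1}(t)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
For a set $J$ of at most $k-1$ coordinates of $y$, consider the compact set
$$\Sigma^J(R)=\{(p_J,y_{J^c}):(s,y)\in\T^d,\ (R,p)\in\partial f(s,y)\}.$$
Apply Lemma \ref{lm-proj} with $\lambda=0$ and with $I$ consisting of $J$ and the
coordinate $s$. It gives $\int|\Sigma^J(R)|\,dR\le2^d$. Hence there is an $R$ between
$1/(\vartheta r^n)$ and $2/(\vartheta r^n)$ such that
\begin{equation}\label{eq-R}
 |\Sigma^J(R)|\le C\vartheta r^n\quad\text{for all these }J.
\end{equation}

If $g(y)>0$, the function $s\mapsto f(s,y)-Rs$ increases somewhere and then tends to
$-\infty$. It has a local maximum, so $y\in\Sigma^\emptyset(R)$ by (G3). This proves
$a_n(r^2)\le C\vartheta$.

Now fix $J$ with $|J|=j$. For $u\in\T^{n-j}$ consider the slice $\{y_{J^c}=u\}$.
Let $\nu(u)$ be the measure of the section of $\Sigma^J(R)$ at $u$. Let $\ell(u)$ be
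the sum of the measures of the projections of $A(t)\cap\{y_{J^c}=u\}$ to the $j$
coordinate circles. By \eqref{eq-R} and Fubini's theorem,
$$\int\nu\le C\vartheta r^n,\qquad\int\ell\le j\,r^{n-j+1}a_{n-j+1}(t).$$

Suppose $\ell(u)<1$ and lift the slice to $\R^j$. A component of $\{g>t\}$ in the
lifted slice projects to an interval on each axis. This interval cannot cover a full
period, so its length is at most the measure of the corresponding projection. Thus
the component has diameter at most $\ell(u)$. Apply Lemma \ref{lm-two} to the
restriction of $f$ to $\{y_{J^c}=u\}$. By (G3), the corresponding set $\Sigma$ has
measure at most $\nu(u)$. Hence $g\le C_0(t+\ell(u)\nu(u)^{1/j})$ on the slice.

It follows that $A(2C_0t)_{J^c}\subset\{\ell\ge1\}\cup\{\nu\ell^j\ge t^j\}$. The first
set has measure at most $\int\ell$, and the second is bounded by \eqref{eq-count}.
Since $t\ge r^2$, $r\le1$, and
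$$n-2j+j(n-j+1)=(n-j)(j+1),$$
we obtain \eqref{eq-step}.
\end{proof}

\begin{theorem}\label{th-holder}
Let $f$ be a DNN or, more generally, a periodic admissible function. Then
$$|f(x)-f(x')|\le C\,\Lambda_d(f)\,\|x-x'\|^{2/(d+1)}.$$
If $d/2<k\le d$ and $0<\alpha<2/(d+1)$, then
$$|f(x)-f(x')|\le C_\alpha\,\Lambda_k(f)\,\|x-x'\|^{\alpha},$$
where $C_\alpha$ depends only on $d$ and $\alpha$.
\end{theorem}
\begin{proof}
We prove both statements together, allowing $\alpha=2/(d+1)$ when $k=d$. By
homogeneity, assume $\Lambda_k(f)\le1$. Let $H$ be the supremum of
$|f(x)-f(x')|/\|x-x'\|^\alpha$ over pairs that differ in exactly one coordinate.
It is finite because $f$ is bounded and Lipschitz. It suffices to prove
$H\le C_\alpha$.

Use periodicity, permute the coordinates, and replace $f$ by $-f$ if necessary.
We obtain $s$, $y_0$ and $\delta\in(0,1]$ with
$f(s+\delta,y_0)-f(s,y_0)\ge H\delta^\alpha/2$. Put $\omega=(8n)^{-1/\alpha}$ and
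$Y=\{y:\|y-y_0\|_\infty\le\omega\delta\}$. By the definition of $H$,
\begin{equation}\label{eq-Y}
 f(s+\delta,y)-f(s,y)\ge H\delta^\alpha/4\qquad(y\in Y).
\end{equation}

Let $\vartheta_0\in(0,1)$ be a small constant depending only on $d$. Apply
Lemma \ref{lm-step} with
$$r=\delta^{\alpha/2},\qquad\vartheta=\vartheta_0\delta^\zeta,\qquad
\zeta=1-\alpha(d+1)/2\ge0.$$
Then $R\delta\le2\delta^\alpha/\vartheta_0$. By \eqref{eq-Y}, we have
$H\delta^\alpha/4\le R\delta+g(y)$ on $Y$. So it remains to find one point $y\in Y$
with $g(y)\le C_\alpha\delta^\alpha$.

Put $q=d-k$ and $t_0=(2C_0)^{k-1}\delta^\alpha$. Starting from
$a_n(r^2)\le C\vartheta$, use \eqref{eq-step} for $j=1,\ldots,k-1$ in turn. Since
$a_q$ is nonincreasing, we get
\begin{equation}\label{eq-aq}
 a_q(t)\le C\vartheta<1\qquad(t\ge t_0).
\end{equation}

Case 1: $k=d$. Here $a_0(t_0)$ is $1$ if $A(t_0)$ is nonempty and $0$ otherwise.
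So \eqref{eq-aq} says that $g\le t_0$ everywhere.

Case 2: $d/2<k<d$. Here $1\le q\le k-1$ and $\zeta>0$. By \eqref{eq-lw},
$a_{q+1}(t)\le a_q(t)^{(q+1)/q}$. Insert this into \eqref{eq-step} with $j=k-1$.
For $t\ge t_0$ we obtain
$$a_q(2C_0t)\le C\Bigl(\vartheta^{1/k}a_q(t)^{\frac{k-1}{k}\cdot\frac{q+1}{q}}
+a_q(t)^{1+1/q}\Bigr).$$
Since $q\le k-1$, the first exponent of $a_q(t)$ is at least $1$. By \eqref{eq-aq},
also $a_q(t)^{1/q}\le C\vartheta^{1/k}$. Therefore, if $\vartheta_0$ is small enough,
$$a_q(2C_0t)\le C\vartheta^{1/k}a_q(t)\le\vartheta^{1/(2k)}a_q(t).$$
Choose an integer $N$, depending only on $d$ and $\alpha$, with $\zeta N/(2k)\ge q$
and $\vartheta_0^{N/(2k)}<\omega^q$. Then
$$a_q\bigl((2C_0)^Nt_0\bigr)\le\vartheta^{N/(2k)}<(\omega\delta)^q.$$
The $q$-dimensional projections of $Y$ have measure $(2\omega\delta)^q$, and
$r\le1$. So $Y$ is not contained in $A((2C_0)^Nt_0)$, which gives the required point.
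The theorem is proved.
\end{proof}

The Arzel\`a--Ascoli theorem now gives the following result on Monge--Amp\`ere
functions.

\begin{cor}\label{cor-ma}
Let $f_i\in C^2(\T^d)$ converge to $f$ in $L^1$, and suppose that the principal minors
of all orders of $D^2f_i$ are bounded in $L^1$. Then $f$ has a representative that is
H\"older continuous with exponent $2/(d+1)$, and $f_i$ converges to it uniformly.
\end{cor}

We return to classification. The label given to $x$ is the sign of $\F(x)$; for a
network with two outputs, $\F$ is their difference. Let $r_x$ be the distance from
$x$ to $\{\F=0\}$, so that the label is constant on the open ball of radius $r_x$.
For a training set $S=\{(x_i,\xi_i)\}_{i=1}^m$ with $\xi_i=\pm1$, the margins are
$\gamma_i=\xi_i\F(x_i)$. Following \cite{YG}, the {\em robust radius} of $\F$ on $S$ is
$$r_{\F,S}=\frac1m\sum_{i:\,\gamma_i>0}r_{x_i}.$$

\begin{theorem}\label{th-radius}
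Let $\F$ be a nonconstant DNN and $k>d/2$. Let $\beta>(d+1)/2$, or let
$\beta=(d+1)/2$ if $k=d$. There is a constant $C_\beta$, depending only on $d$ and
$\beta$, such that
$$r_x\ge\Bigl(\frac{|\F(x)|}{C_\beta\Lambda_k(\F)}\Bigr)^{\beta}
\quad\text{for every }x.$$
If the cross entropy $\frac1m\sum_i\ln(1+e^{-\gamma_i})$ is at most
$\epsilon<\ln2$, then
$$r_{\F,S}\ge\Bigl(\frac{2(\ln2-\epsilon)}{C_\beta\Lambda_k(\F)}\Bigr)^{\beta}.$$
\end{theorem}
\begin{proof}
For the first bound, apply Theorem \ref{th-holder} with $\alpha=1/\beta$ to $x$ and a
zero of $\F$. For the second, use $\ln(1+e^{-\gamma})\ge\ln2-\gamma/2$ as in
\cite{YG}. It shows that the average of $\max\{\gamma_i,0\}$ is at least
$2(\ln2-\epsilon)$. Now apply the first bound and Jensen's inequality.
\end{proof}

\subsection{Optimality of the exponent and the threshold}
The following functions are DNNs with two hidden layers:
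$$\phi(x)=\Relu(1-\|x\|_1),\qquad\psi(x)=2\phi(x)-\phi(2x)=\min\{1,2\phi(x)\}.$$

\begin{theorem}\label{th-sharp}
Let $z$ be the center of $[0,1]^d$ and let $0<r\le1/4$.

(1) There is a DNN with $\F(z)=1$, $\Lambda_d(\F)\le Cr^{-2}$, and $r_z\le r^{d+1}$.
Hence, for every $k$, Theorem \ref{th-holder} fails if $\alpha>2/(d+1)$ and
Theorem \ref{th-radius} fails if $\beta<(d+1)/2$.

(2) If $k\le d/2$, there is a DNN with $\F(z)=1$, $\Lambda_k(\F)\le C$, and
$r_z\le r$.

(3) Let $k\le d/2$ and $d\ge3$. For any distinct $x_1,\ldots,x_m\in(0,1)^d$, any signs
$\xi_i$, and any $\epsilon>0$, there is a DNN with $|\F|\le1$, $\F(x_i)=\xi_i$ for all
$i$, and $\Lambda_k(\F)\le\epsilon$.
\end{theorem}
\begin{proof}
All functions below are constant near the boundary of the cube, so the reflection
adds no curvature.

(1) Take $\F(x)=2\phi(D^{-1}(x-z))-1$ with
$D=\operatorname{diag}(r^{d+1},r,\ldots,r)$. It changes sign within distance
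$r^{d+1}$ of $z$. By Lemma \ref{lm-scale},
$\kappa_j(\F)\le Cr^{2d}\,r^{-2(d+1)}\,r^{-2(j-1)}=Cr^{-2j}$.

(2) Take $\F(x)=2\phi((x-z)/r)-1$. Then $\kappa_j(\F)\le Cr^{d-2j}\le C$ for
$j\le d/2$.

(3) Let $\Psi(x)=\frac1N\sum_{l=1}^N\psi(4^lx/r)$. Then $0\le\Psi\le1$ and
$\Psi(0)=1$. The $l$-th term is locally constant outside the shell
$4^{-l}r/2\le\|x\|_1\le4^{-l}r$, and these shells are disjoint. So for $j\le d/2$ the
$j$-th curvature of $\Psi$ is at most $CN^{1-j}r^{d-2j}$. Since $d\ge3$, this tends to
$0$ for every $1\le j\le d/2$ as $r\to0$ and $N\to\infty$. Take
$\F(x)=\sum_i\xi_i\Psi(x-x_i)$ with $r$ small and $N$ large.
\end{proof}

\section{Rademacher complexity of DNN with bounded curvatures}
\label{sec-5}
In this section, we show that over-fitting has the same threshold.

\begin{define}
Let $\Nn_k$ be the set of all DNNs, of any depth and width, with $|\F|\le1$ and
$\Lambda_k(\F)\le1$. Its Rademacher complexity on $S=\{x_1,\ldots,x_m\}$ is
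$$R_S(\Nn_k)=\E_\xi\sup_{\F\in\Nn_k}\frac1m\sum_{i=1}^m\xi_i\F(x_i),$$
where the $\xi_i$ are independent uniform signs.
\end{define}

Theorem \ref{th-holder} already implies that this complexity tends to $0$ when
$k>d/2$. To find the rate we need a local estimate. The following lemma is of the same
type as the maximum principles of \cite{KT}. We give a direct proof by slicing and
De Giorgi's iteration.

\begin{lemma}\label{lm-one}
Let $k>d/2$. Let $f$ be piecewise linear near $B=[-1,1]^d$, with $f(0)=1$ and
$f\le2^d$ on $B$. Then
$$\epsilon:=\int_B|f|+\sum_{j=1}^k\kappa_j(f,B)\ge1/C.$$
\end{lemma}
\begin{proof}
Put $h(x)=f(x)-2^d\|x\|^2$ and $A(t)=\{x\in B:h(x)>t\}$ for $t\ge1/2$. Since $h\le0$ on
$\partial B$, these sets are open and their closures avoid $\partial B$. They lie in
the compact set $B'=B\cap\{f\ge1/2\}$, which has measure at most $2\epsilon$.

Fix $I$ with $|I|=k$. On the slice $\{x_{I^c}=u\}$, let $\nu(u)$ be the measure of the
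set of vectors $p_I-2^{d+1}x_I$ with $x\in B'$ and $p\in\partial f(x)$. By
Lemma \ref{lm-proj}, $\int\nu\le C\epsilon$. Let $\ell(u)$ be the sum of the measures of
the projections of the slice of $A(t)$ to the $k$ axes.

Suppose that the slice contains a point $x^*\in A(t+\eta)$, where $\eta>0$. The
component of $x^*$ in the slice of $A(t)$ has diameter at most $\ell(u)$, and $h=t$ on
its boundary. For $\|v\|<\eta/\ell(u)$, the function $h(x)-v\cdot x_I$ is larger at
$x^*$ than on this boundary. So it has an interior maximum, and (G3) gives
$$\nu(u)\,\ell(u)^k\ge\eta^k/C.$$
If $k=d$, the choice $t=1/2$, $\eta=1/4$ proves the lemma.

Let $k<d$ and put $a(t)=\max_{|J|=d-k+1}|A(t)_J|$, so that $\int\ell\le ka(t)$.
By \eqref{eq-count} and \eqref{eq-lw},
$$a(t+\eta)\le C\epsilon^{\mu/k}\eta^{-\mu}a(t)^\mu,\qquad
\mu=\frac{k}{k+1}\cdot\frac{d-k+1}{d-k}.$$
We have $\mu>1$ because $k>d/2$. Let $t_i=3/4-2^{-i-2}$ and $b=2^{-\mu/(\mu-1)}$, so
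that $(2b)^\mu=b$. If $\epsilon$ is below a constant depending only on $d$, induction
gives $a(t_i)\le2^db^i$ for all $i\ge0$. Then the open set $A(3/4)$ is empty. This
contradicts $h(0)=1$.
\end{proof}

For a cube $Q$, let $3Q$ be the closed concentric cube with three times the side.
Let $e(f,Q)$ be the uniform distance on $Q$ from $f$ to the affine functions.

\begin{lemma}\label{lm-local}
Let $k>d/2$, let $Q$ be a cube of side $h$, and let $f$ be piecewise linear near $3Q$.
Then
$$e(f,Q)\le Ch^2\sum_{j=1}^k\bigl(h^{-d}\kappa_j(f,3Q)\bigr)^{1/j}.$$
\end{lemma}
\begin{proof}
By Lemma \ref{lm-scale}, we may assume $h=1$ and $\kappa_j(f,3Q)\le1$ for
$1\le j\le k$. We must prove $e(f,Q)\le C$. The measure $\kappa_1(f,\cdot)$ is the total
variation of the distributional Hessian. Apply the $L^1$ Poincar\'e inequality to
$\nabla f$ and then to $f$. After subtracting an affine function, which does not change
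the curvatures on $3Q$, we have $\int_{3Q}|f|\le C$.

Let $\omega(x)$ be the $\ell_\infty$ distance from $x$ to $\partial(3Q)$. Let
$M=\max_{3Q}\omega^d|f|$ be attained at $z$. We may assume $M>0$ and $f(z)>0$. Put
$r=\omega(z)/2\le1$ and $\tilde f(x)=f(z+rx)/f(z)$. Then $\tilde f(0)=1$ and
$|\tilde f|\le2^d$ on $B=[-1,1]^d$. Since $f(z)=M(2r)^{-d}$,
$$\int_B|\tilde f|\le C/M,\qquad
\kappa_j(\tilde f,B)\le r^{2j-d}f(z)^{-j}\le(2^d/M)^j.$$
Lemma \ref{lm-one} gives $M\le C$. As $\omega\ge1$ on $Q$, the lemma is proved.
\end{proof}

\begin{theorem}\label{th-rad}
(1) If $k\le d/2$ and $d\ge3$, then $R_S(\Nn_k)=1$ for every set $S$ of distinct points
of $(0,1)^d$.

(2) If $k>d/2$ and $0<\alpha<2/(d+1)$, then
$R_S(\Nn_k)\le C_\alpha m^{-\alpha/(d+2\alpha)}$ for every set $S$ of $m$ points of
$[0,1]^d$.

(3) If $k>d/2$ and $S$ consists of $m\ge2$ independent uniform points of $[0,1]^d$, then
$$C^{-1}m^{-\min\{1/2,\,2/d\}}\le\E\,R_S(\Nn_k)
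\le Cm^{-\min\{1/2,\,2/d\}}(\ln m)^{3/2}.$$
\end{theorem}
\begin{proof}
Part (1) follows from Theorem \ref{th-sharp}(3).

For (2), divide $[0,1]^d$ into $N^d$ equal cubes and replace $\F$ on each cube by its
value at the center. By Theorem \ref{th-holder}, the error is at most
$C_\alpha N^{-\alpha}$. The piecewise constant functions with values in $[-1,1]$ have
complexity at most $\sqrt{N^d/m}$. Take $N=\lceil m^{1/(d+2\alpha)}\rceil$.

We next prove the upper bound in (3). Let $\F\in\Nn_k$. Sum Lemma \ref{lm-local} over
the $2^{ld}$ dyadic cubes of side $2^{-l}$. The cubes $3Q$ have bounded overlap, so
Jensen's inequality gives
\begin{equation}\label{eq-sum}
 \sum_Qe(\F,Q)\le C2^{l(d-2)}.
\end{equation}
Let $\F_l$ be a best affine approximation of $\F$ on each of these cubes, and put
$\F_{-1}=0$. On a cube with center $z$, use the basis
$1,2^l(x_1-z_1),\ldots,2^l(x_d-z_d)$, extended by zero. By \eqref{eq-sum} and
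$|\F|\le1$, the coefficients of $\F_l-\F_{l-1}$ in these $(d+1)2^{ld}$ functions have
$\ell_1$ norm at most $C2^{l(d-2)}$.

Let $m_l$ be the largest number of sample points in one cube of side $2^{-l}$. The
vector of values of a basis function on $S$ has norm at most $\sqrt{m_l}$. For $N$
vectors $v$ of norm at most $\varrho$, Hoeffding's inequality gives
$\E_\xi\max_v|\xi\cdot v|\le\varrho\sqrt{2\ln(2N)}$. Use this for $l\le l_0$, and bound
$\F-\F_{l_0}$ by \eqref{eq-sum}. We obtain
$$R_S(\Nn_k)\le\frac Cm\Bigl(\sum_{l=0}^{l_0}2^{l(d-2)}\sqrt{(l+1)m_l}
+2^{l_0(d-2)}m_{l_0}\Bigr).$$
Let $l_0$ be the largest integer with $2^{l_0d}\le m/\ln m$. The number $X$ of sample
points in a given cube satisfies $\E e^X\le\exp(2m2^{-ld})$. Hence
$\E m_l\le ld+2m2^{-ld}\le Cm2^{-ld}$ for $l\le l_0$, and
$$\E\,R_S(\Nn_k)\le Cm^{-1/2}\sum_{l=0}^{l_0}2^{l(d/2-2)}\sqrt{l+1}+C2^{-2l_0}.$$
This is at most $Cm^{-1/2}$ for $d\le3$, at most $Cm^{-1/2}(\ln m)^{3/2}$ for $d=4$,
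and at most $C(\ln m/m)^{2/d}$ for $d\ge5$.

For the lower bound, the constants $\pm1$ give $R_S(\Nn_k)\ge m^{-1/2}/C$. Next divide
$[0,1]^d$ into cubes $Q$ of side $h=1/\lceil m^{1/d}\rceil$, with centers $z_Q$.
By Lemma \ref{lm-scale}, if $C$ is large enough, the DNNs
$$C^{-1}h^2\sum_Q\pm\,\psi\bigl(4(x-z_Q)/h\bigr)$$
belong to $\Nn_k$ for all choices of signs. Call a sample point good if it is the only
one in its cube and the corresponding term $\psi$ equals $1$ there. Each point is good
with probability at least $(1-1/m)^{m-1}/C\ge1/(eC)$. Choosing the best sign in each
cube gives $\E\,R_S(\Nn_k)\ge h^2/C\ge m^{-2/d}/C$. The theorem is proved.
\end{proof}

\section{Conclusion}
\label{sec-6}
In this paper, the idea of Yu and Gao that a DNN whose graph bends little is robust and
does not over-fit is made precise. It is true when the curvatures are bounded up to
some order greater than $d/2$, and for $d\ge3$ it is false when they are bounded only up
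to order $d/2$. The $L_{2,\infty}$ normalization bounds all orders. The optimal exponent
relating the robust radius to the margin is $(d+1)/2$.

Several problems remain. For $d/2<k<d$, we have not proved the H\"older estimate at the
endpoint $\alpha=2/(d+1)$. The estimate uses the curvature over a whole period, and a
version that uses only the curvature near the two points is not proved here. The rate in
Theorem \ref{th-rad}(3) is for uniform samples, and we do not know whether it holds for
every sample. Finally, the constants in Sections \ref{sec-4} and \ref{sec-5} grow quickly
with $d$, so the results are not yet numerical certificates for high-dimensional data.

\end{document}
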